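\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\glo}{\mathrm{glo}}
\newcommand{\run}{\mathrm{run}}

\title{Optimal Search with Global and Local Structures:\\
The Exact Value of Parallel Rounds and Information Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation responses often combine a broad trend with variation at shorter scales, and they can have far more local minima than an optimizer has time to visit. We determine the best value that any algorithm can reach when the response is a sum of isotropic Gaussian processes with different lengthscales. The answer is given by a finite-dimensional program in the number of evaluations, the number of parallel rounds and the number of runs that do not communicate. It has the exact leading constant and holds uniformly in the dimension and the lengthscales. A global and local search algorithm attains it from noisy observations. For $K$ well-separated scales of equal variance in fixed dimension, the best speedup from $q$ processors is $q^{1/K+o(1)}$ without communication and $q^{1+o(1)}$ with $K$ synchronizations. In high dimensions, a local stage improves on a single global stage only when the separation of the scales exceeds an explicit threshold.
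\end{abstract}

\noindent{\it Keywords:} Parallel global optimization; Bayesian optimization; multistart; additive Gaussian process; lower bounds

\section{INTRODUCTION}

An optimizer that supports real-time decisions must return a solution before a deadline. It seeks a small value of $f(x)$ over a design space $\X$, using noisy simulation outputs. When $f$ is highly multimodal, the deadline arrives long before the space has been covered. What matters is then how good a solution can be found with the available time and processors.

A standard response is to run a local method, such as pattern search \citep{torczon}, from many starting points \citep{gyorgy}. Such runs are easy to distribute, but one run learns nothing from another. \citet{wang} proposed Parallel Global and Local Optimization (PGLO) as an alternative. It pools the observations of all processors in the Additive Global and Local Gaussian Process (AGLGP) model of \citet{meng}, selects promising regions with the global component, and searches these regions in parallel. Their experiments generally favor PGLO over both multistart and a single-level Bayesian search. Their analysis concerns convergence with an unlimited budget, which does not distinguish these methods. It leaves open how much is gained by separating the global and local searches, how much is gained by sharing observations, and whether another design could do better.

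In this work, we answer these questions for objectives drawn from an additive model with any fixed number of scales. The paper makes three contributions. First, we prove a limit on the value reached by any $q$ isolated runs, each with $n$ evaluations in $T$ rounds. The case $q=1$ covers all algorithms with full information sharing. Second, we construct a Multiscale Global and Local Search (MGLS) algorithm that attains this limit. Third, we solve the resulting program in several cases and obtain the optimal speedups and the value of each additional round.

The results go beyond the closest earlier work in the following respects.
\begin{enumerate}
\item Regret bounds for sequential and parallel Bayesian optimization \citep{grunewalder,srinivas,sugiura,takeno} are informative once the budget resolves the function over the domain. \citet{wuthrich} study smaller budgets. On $N$ points they guarantee a fraction of about $\sqrt{\log n/\log N}$ of the expected optimum, which is tight for independent values. We give matching bounds for each covariance in our class, with restrictions on rounds and communication.
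\item \citet{wu} and \citet{benning} analyze local methods on high-dimensional Gaussian objectives. Our limit applies to all algorithms.
\item Multiscale Gaussian fields are related to the generalized random energy model \citep{derrida,fyodorov}. For its continuous version on a tree, \citet{addario} locate the threshold between linear and exponential query cost. We borrow their ideas of optimizing blocks of scales in turn, of averaging over descendants to estimate a coarse value, and of revealing extra information in the lower bound. In Euclidean space, kriging also predicts the field at unvisited locations. Determining how far it can do so is a main step here, and it changes the answer in high dimensions.
\item Sublinear speedup under limited communication is known for best-arm identification \citep{hillel,tao}. In our setting it occurs even without noise, and its exponent is set by the number of scales.
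\end{enumerate}

Section~\ref{sec:basics} introduces the model and the program. Section~\ref{sec:alg} describes MGLS, and Section~\ref{sec:opt} states its optimality. Section~\ref{sec:studies} compares parallel search schemes, and Section~\ref{sec:summary} summarizes. The appendices contain the proofs of the lemmas and the theorem.

\section{Backgrounds and basics}\label{sec:basics}

\subsection{Motivating example for sharing information}

Suppose that $f$ is the sum of a global and a local Gaussian component, both of variance one and with very different lengthscales. The following calculation is heuristic. The best of $n$ scattered points has value about $-\sqrt2\sqrt{2\log n}$. A two-stage search first finds the best of about $n$ regions, and then the best of about $n$ points in that region. It reaches about $-2\sqrt{2\log n}$.

Now take $q$ processors. If they share their observations, both stages compare $nq$ alternatives. If they work alone, the same processor must be lucky in both stages, and each stage effectively compares only $n\sqrt q$ alternatives.

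This calculation ignores two possibilities. A search can keep many regions alive, and it can use a fitted model to compare points that it has never evaluated. We show that these are the only further effects at leading order.

\subsection{Additive Gaussian Process Model}

Let $\X=[0,1]^d$ and $\sqrt d=\ell_0\ge\ell_1\ge\dots\ge\ell_K>0$. An evaluation at $x$ returns
\begin{equation}\label{model}
y(x)=f(x)+\epsilon(x),\qquad f(x)=-\sum_{k=1}^K\sigma_kZ_k(x).
\end{equation}
Here $\sigma_k>0$, and the $Z_k$ are independent, continuous, centered Gaussian fields with covariances $\psi(|x-x'|/\ell_k)$. The minus sign lets us seek large values of the $Z_k$. The \emph{depth} of component $k$ is $t_k=\log(\ell_0/\ell_k)$, with $t_0=0$. The parameters of the model are known.

\begin{assumption}\label{as:model}
(a) There are a positive random variable $\Lambda$ and constants $C_0\ge1$ and $h\in(0,1]$ such that, for $r>0$,
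\[
\psi(r)=\E e^{-\Lambda r^2/2},\qquad 1-\psi(r)\le C_0r^h,\qquad \psi(r)\le C_0r^{-h}.
\]
(b) Each evaluation has fresh centered Gaussian noise. Its variance is a deterministic, possibly unknown, function of $x$ bounded by $\sigma_\epsilon^2$.
\end{assumption}

Part (a) covers the Gaussian, Mat\'ern, powered exponential and rational quadratic kernels. The piecewise local component of the original AGLGP model is treated at the end of Section~\ref{sec:studies}.

\subsection{Parallel Search Schemes}

A \emph{$(q,n,T)$-scheme} consists of $q$ runs on the same objective. Each run makes at most $n$ evaluations in at most $T$ rounds. It chooses the points of a round using its own earlier observations, and it finally returns a point of $\X$. Runs may use different algorithms and may share random numbers, but they do not share observations. The \emph{value} $\widehat f$ of the scheme is the smallest true objective value among the returned points.

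Multistart from a Latin hypercube design, with any local method, is such a scheme. Any number of communicating processors with a total budget of $n$ evaluations form a single run. Table~\ref{tab} lists the quantities that measure these resources.

\begin{table}[ht]\centering
\caption{Key notation}\label{tab}
\begin{tabular}{l|l}\hline
Quantity & Meaning\\\hline
$\gamma=d^{-1}\log n$ & evaluations per run, on a logarithmic scale\\
$\lambda=d^{-1}\log q$ & isolated runs, on the same scale\\
$\alpha=\min\{d,\log n/\log(2d)\}$ & order of the polynomial degree used in a local fit\\
$w=\frac12\log\alpha$ & logarithm of the radius of a local fit, in lengthscales\\
$W=2+w+\gamma+\lambda$ & total resource\\
$s(a,m)=\sum_{a<k\le m}s_k$ & partial sum of a vector $s$\\
$H_b(a,m)$ & length of $[t_a,t_m]\cap[t_b-w,\infty)$\\\hline
\end{tabular}
\end{table}

\subsection{The Allocation Program}

Let $V$ be the maximum of $\sum_k\sigma_k\sqrt{z_k}$ over vectors $0\le s\le z$ in $\R^K$ and integers $0=b_0<\dots<b_J\le K$ with $0\le J\le T$, subject to $s_k=0$ for $k>b_J$ and
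\begin{align}
z(0,m)&\le t_m &&(1\le m\le K),\label{P1}\\
s(b_{j-1},m)&\le\gamma+H_{b_j}(b_{j-1},m)&&(1\le j\le J,\ \ b_{j-1}<m\le K),\label{P2}\\
z(0,K)-s(0,K)&\le\lambda.\label{P3}
\end{align}
We call the intervals $(b_{j-1},b_j]$ \emph{blocks}. For fixed blocks, this is a concave maximization over a polytope.

The vector $z$ describes a point with $Z_k\approx\sqrt{2dz_k}$. Condition \eqref{P1} is the familiar condition for such a point to exist in a generalized random energy model. The part $s$ is obtained by search within a run, and $z-s$ by taking the best run. Round $j$ handles block $j$. It can pay for about $e^{d\gamma}$ sites, and around each site a fitted model covers a further depth $w$.

The program is stable:
\begin{equation}\label{stable}
\text{adding $u\ge0$ to all right-hand sides of \eqref{P1}--\eqref{P3} raises $V$ by at most $\sqrt{2u}\textstyle\sum_k\sigma_k$.}
\end{equation}
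Indeed, from a solution of the relaxed program we get a feasible one by taking $z_k'=(z_k-2u)_+$ and $s_k'=\min\{(s_k-u)_+,z_k'\}$.

\section{Multiscale Global and Local Search (MGLS)}\label{sec:alg}

MGLS builds a tree of candidate points from a solution of the program. Each round has a global search stage that places sites in the retained regions, a parallel local search stage that fits a model around each site, and an allocation stage that selects the next regions. Algorithm~\ref{alg} gives an outline.

Throughout, $C$ denotes a constant that may change from line to line. All constants depend only on $K$, the $\sigma_k$, $\sigma_\epsilon$, $C_0$ and $h$. We put
\[
L=W^{9/h},\qquad \Delta=4\log L,\qquad \delta=\sqrt d/W,\qquad N_0=\lceil dW^4\rceil.
\]
Assumption~\ref{as:size} below makes $W$ larger than any required constant.

\begin{algorithm}[ht]
\caption{One run of MGLS}\label{alg}
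\textit{Step 1: (Initialization)} Take the subtree assigned to the run and retain its root.

\textbf{For} each block $(a,b]$, in increasing order:

\quad\textit{Step 2: (Global Search Stage)} Place the sites below each retained node.

\quad\textit{Step 3: (Local Search Stage)} In one batch, evaluate a fixed design around every site.

\quad\textit{Step 4: (Allocation Stage)} Select the nodes to retain among those that pass test \eqref{test}.

\textit{Step 5: (Return)} Choose a retained node uniformly. Descend to a leaf through uniformly chosen children in the subtree, and return that leaf.
\end{algorithm}

\subsection{Initialization}

\subsubsection{Merging nearby scales}

For a sufficiently large constant $C_1$, define reduced parameters by $\tilde t_0=0$ and
\begin{gather*}
\tilde t_k-\tilde t_{k-1}=(t_k-t_{k-1}-\Delta)_+,\qquad \tilde w=(w-(K+1)\Delta)_+,\\
\tilde\gamma=(\gamma-C_1\log W)_+,\qquad\tilde\lambda=(\lambda-C_1\log W)_+.
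\end{gather*}
Merge components of equal reduced depth into \emph{levels} $0,\dots,K'$. Level $0$ has reduced depth zero and may contain no component.

In the description and analysis of MGLS, $k$ indexes levels. Thus $\sigma_kZ_k$ is the sum of the components in level $k$, normalized so that $Z_k$ has unit variance (with $\sigma_0=0$ if level $0$ is empty). Let $\ell_k^+$ and $\ell_k^-$ be the largest and smallest lengthscales in level $k$, counting $\ell_0$ in level $0$. Then
\begin{equation}\label{room}
\ell_{k-1}^-/\ell_k^+=L^4e^{\tilde t_k-\tilde t_{k-1}},\qquad
\ell_k^+/\ell_b^-\le e^{\tilde t_b-\tilde t_k+K\Delta}\quad(k\le b).
\end{equation}
Let $z,s,b_0,\dots,b_J$ solve the program for levels $1,\dots,K'$ with the reduced parameters. Write $\widetilde V$ for its value and $\widetilde H$ for its version of $H$.

\subsubsection{The candidate tree}

Put $\pi(a)=\max_{m\ge a}\{s(a,m)-(\tilde t_m-\tilde t_a)\}$. For a block $(a,b]$ and $a\le m\le b$, let
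\begin{equation}\label{plan}
P_m=\min\{\pi(a)+\tilde t_m-\tilde t_a,\ \ \tilde\gamma+\widetilde H_b(a,m),\ \ \pi(b)+s(a,b)\}.
\end{equation}
For $a<k\le b$, set
\[
p_k=P_k-P_{k-1},\qquad p_k^\loc=\min\{p_k,\widetilde H_b(k-1,k)\},\qquad p_k^\glo=p_k-p_k^\loc.
\]
These numbers are zero for $k>b_J$. Define $p^\run$ by $p^\run(0,m)=\min\{\tilde t_m-p(0,m),\tilde\lambda\}$.

Call $\sqrt d\,\|x\|_\infty\ge|x|$ the \emph{size} of $x$. For any $N\ge1$ and $r>0$, there are $N$ points, including $0$, with mutual distances at least $r$ and sizes at most $3rN^{1/d}$. To see this, take a maximal $r$-separated subset of the corresponding cube, and use that the unit ball has volume at most $(2\pi e/d)^{d/2}$.

Choose three such sets $\mathcal C_k^\loc,\mathcal C_k^\glo,\mathcal C_k^\run$, with cardinalities
\[
\lceil e^{dp_k^\loc}\rceil,\qquad N_0\lceil e^{dp_k^\glo}\rceil,\qquad\lceil e^{dp_k^\run}\rceil.
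\]
The first has spacing $r=2L\ell_k^+$. Each of the others has spacing five times the size bound of the preceding set. The root of the tree is the center of $\X$. The children of a node $x$ at level $k-1$ are the points of $x+\mathcal C_k^\loc+\mathcal C_k^\glo+\mathcal C_k^\run$. We write $x_{[k]}$ for the ancestor of $x$ at level $k$.

A \emph{label} is a choice of $c_k^\run\in\mathcal C_k^\run$ for every $k$. It defines the subtree that uses only these elements of the sets $\mathcal C_k^\run$. The $q$ runs are divided among the labels as evenly as possible, and they make their random choices independently.

\subsection{Global Search Stage}

In block $(a,b]$, the sites below a retained node $x$ are the points of $x+\sum_{a<k\le b}(c_k^\run+\mathcal C_k^\glo)$. The \emph{candidates} of a site $c$ are the level-$b$ nodes in $c+\sum_{a<k\le b}\mathcal C_k^\loc$.

\subsection{Parallel Local Search Stage}

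For $a\le k\le b$, take a stencil $\mathcal U_k$ of $\lceil W^8\rceil$ points with spacing $L\ell_{k+1}^+$, constructed as above. If $k=K'$, take that many copies of $0$. Let $\bar y_k(x)$ be the average of $-y$ over $x+\mathcal U_k$. This average nearly removes the noise and the levels finer than $k$.

At each site, select candidates one at a time to maximize the kriging variance of $\bar y_k$, computed with noise variance $\sigma_\epsilon^2$. The selection uses no observations, and its length is given in Appendix~\ref{app:fit}. Evaluate the selected averages, and let $\widehat F_k$ be the resulting kriging predictor of $\bar y_k$. Put $\widehat Z_k=(\widehat F_k-\widehat F_{k-1})/\sigma_k$.

\subsection{Allocation Stage}

Define $\theta(u)\ge0$ by $\P\{N(0,1)\ge\theta(u)\}=\frac12e^{-du}$. A candidate $x$ \emph{survives} if
\begin{equation}\label{test}
\widehat Z_k(x)\ge\theta(s_k)-3\delta\qquad(a<k\le b).
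\end{equation}
If $\tilde\gamma>0$, all survivors are retained. Otherwise one survivor is retained, chosen uniformly. A run stops and returns the root if it has no survivor, or if its next batch would exceed $n/K$ evaluations. Hence MGLS is always a $(q,n,\min\{T,K\})$-scheme.

\section{Optimality of the MGLS Algorithm}\label{sec:opt}

We need a minimum budget for each run. Both assumptions are in force from here on.

\begin{assumption}\label{as:size}
We have $n\ge2d$ and $w+\gamma\ge C_*\log W$, for a sufficiently large constant $C_*$.
\end{assumption}

For $q=1$, this holds whenever $n\ge(2d)^C$ with $C$ large enough. In general it implies $n\ge W^2$, because $w+\gamma\le\frac32\log n$.

The proof has two parts. The first limits what any run can learn. For a design $X$ and a field $Z$ with correlation $\psi(|x-x'|)$, let $v_X(x)$ be the standard deviation of the noiseless kriging predictor of $Z(x)$. Thus $1-v_X(x)^2$ is the kriging variance. Lemma~\ref{lem:reach} bounds the region about which any design is informative.

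\begin{lemma}\label{lem:reach}
If $|X|\le n+1$ and $1/n\le\eta\le1/2$, then $\{x\in\R^d:v_X(x)\ge\eta\}$ is covered by at most $e^{Cd}n\eta^{-2}$ balls of radius $C\eta^{-2/h}\sqrt W e^w$.
\end{lemma}

Allow a run to observe each component of \eqref{model} separately and without noise, and let it evaluate its returned point in an extra round $T+1$. Let $\mu_{k,\rho}$ be the posterior mean of $Z_k$ after round $\rho$, and let $v_{k,\rho}$ be the corresponding function $v_X$. Put
\[
A_{k,\rho}=\{x\in\X:v_{k,\rho}(x)\ge1/W\}.
\]
Lemma~\ref{lem:bias} shows that adaptive sampling cannot accumulate a useful signal anywhere outside these sets.

\begin{lemma}\label{lem:bias}
For any run, with probability at least $1-e^{-2dW}$, we have $|\mu_{k,\rho}(x)|\le C\sqrt d$ for all $k$, all $\rho$ and all $x\in\X\setminus A_{k,\rho}$.
\end{lemma}

The second part concerns MGLS. Lemma~\ref{lem:plan} verifies the tree, and Lemma~\ref{lem:fit} verifies the local fits.

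\begin{lemma}\label{lem:plan}
We have $\widetilde V\ge V-C\sqrt{\log W}$. The vectors $p^\loc,p^\glo,p^\run$ are nonnegative, and the following hold.
\begin{enumerate}
\item[(a)] $p(0,m)\ge s(0,m)$ and $p(0,m)+p^\run(0,m)\ge z(0,m)$ for all $m$. The first is an equality for $m\ge b_J$.
\item[(b)] $p(0,a)-s(0,a)+p^\glo(a,b)\le\tilde\gamma$ for every block $(a,b]$.
\item[(c)] The tree has at most $e^{CdW}$ nodes. Nodes at level $k$ are at least $L\ell_k^+$ apart, and $|x-x_{[k]}|\le K\ell_k^-/L$. The candidates in block $(a,b]$ are within $Ke^w\ell_b^-/L$ of their site. All points used are within $(K+1)/L$ of the root in the maximum norm.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:fit}
With at most $W^Ce^w\min\{4^d,(2d)^{\alpha/2+1}\}$ evaluations at a fixed site of block $(a,b]$, every candidate $x$ of that site satisfies
\[
\E\big(\widehat Z_k(x)-Z_k(x_{[k]})\big)^2\le CW^{-4}\qquad(a<k\le b).
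\]
\end{lemma}

These lemmas lead to the main result. Its constants do not depend on $d$, $q$, $n$, $T$ or the lengthscales.

\begin{theorem}\label{thm}
Under Assumptions~\ref{as:model} and~\ref{as:size}, the following hold.
\begin{enumerate}
\item[(a)] Every $(q,n,T)$-scheme satisfies, with probability at least $1-1/W$,
\[
\widehat f\ge-\sqrt{2d}\,V-C\sqrt{d\log W}.
\]
This remains true if every evaluation reveals each $Z_k$ without noise.
\item[(b)] MGLS satisfies, with probability at least $1-1/W$,
\[
\widehat f\le-\sqrt{2d}\,V+C\sqrt{d\log W}.
\]
\end{enumerate}
\end{theorem}

Spending all resources on component $K$ shows that $V\ge\sigma_K\sqrt{\min\{t_K,W-2\}}$. The optimal value is therefore $-(1+o(1))\sqrt{2d}\,V$ whenever $W\to\infty$ and $t_K/\log W\to\infty$.

\section{Analytical Studies}\label{sec:studies}

\subsection{Alternative Parallel Search Schemes}

Suppose that an evaluation takes one unit of time, and that $q$ processors work for $n$ units. Multistart without communication is a $(q,n,n)$-scheme. Processors that pool their observations after each of $T$ batches form a $(1,nq,T)$-scheme, which takes at most $n+T$ units. We compare the best possible schemes of these types.

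Call the scales \emph{well separated} if $t_k-t_{k-1}\ge W$ for all $k$. In a block $(a,b]$ we then have $H_b(a,m)=0$ for $m<b$ and $H_b(a,b)=w$. The constraints reduce to \eqref{P3} and
\begin{equation}\label{sep}
s(a,b-1)\le\gamma,\qquad s(a,b)\le\gamma+w\qquad\text{for each block }(a,b].
\end{equation}
Indeed, these imply $z_k\le W$ for every $k$, and so they imply the remaining constraints. By \eqref{stable}, we may set $w=0$ when $d$ is fixed, and $\gamma=0$ when $\log n\le d$.

\subsection{Results and Discussions}

We first compute the value of sharing information.

\begin{corollary}\label{cor:speed}
Fix $d$, $K\ge2$ and $\beta>0$. Let $n\to\infty$ and $q=\lceil n^\beta\rceil$, with well-separated scales and all $\sigma_k=\sigma$. The optimal values without communication and with pooling in $T\ge K$ batches are, respectively,
\[
-(1+o(1))K\sigma\sqrt{2\log(nq^{1/K})}\qquad\text{and}\qquad-(1+o(1))K\sigma\sqrt{2\log(nq)}.
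\]
Relative to the best single-processor algorithm, the speedups are $q^{1/K+o(1)}$ and $q^{1+o(1)}$.
\end{corollary}

\begin{proof}
With $w=0$, \eqref{sep} gives $s_k\le\gamma$, with equality possible for singleton blocks. By concavity, the optimum is $z_k=\gamma+\lambda/K$. Apply this to both schemes and to a single run of length $N\le nq$, whose optimal value is $-(1+o(1))K\sigma\sqrt{2\log N}$.
\end{proof}

With one global and one local component of equal variance, no choice of starting points or local method gives multistart more than a square-root speedup. One exchange of information between the stages restores linear speedup. We next compute the value of each round.

\begin{corollary}\label{cor:rounds}
Let $q=1$ and let the scales be well separated.
\begin{enumerate}
\item[(a)] If $d$ is fixed and $n\to\infty$, the optimal value is
\[
-(1+o(1))\sqrt{2\log n}\ \max\sum_I\Big(\sum_{k\in I}\sigma_k^2\Big)^{1/2},
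\]
where the maximum is over partitions of $\{1,\dots,K\}$ into at most $T$ intervals $I$.
\item[(b)] If $\log n\le d$ and $\alpha\to\infty$, the optimal value is $-(1+o(1))\sqrt{d\log\alpha}$ times the sum of the $\min\{T,K\}$ largest $\sigma_k$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply the Cauchy--Schwarz inequality within each block of \eqref{sep}. For (b), setting $\gamma=0$ leaves only the last component of each block, with $s_b\le w$.
\end{proof}

In fixed dimension, a round can make partial progress on several scales. In high dimensions it can exploit only one of them. In both cases $K$ rounds are necessary and sufficient for the leading-order value of a fully sequential search. The two cases differ further when the scales are closer.

\begin{corollary}\label{cor:two}
Let $q=1$, $K=2$, $(\sigma_1,\sigma_2)=(\sigma,\tau)$ and $\bar\sigma=\sqrt{\sigma^2+\tau^2}$. Suppose that $W\to\infty$, $t_1\ge W$ and $(t_2-t_1)/W\to g\in(0,1]$.
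\begin{enumerate}
\item[(a)] If $d$ is fixed, a second round always improves the leading constant.
\item[(b)] If $\log n\le d$, the optimal value for $T\ge2$ is
\[
-(1+o(1))\max\{\bar\sigma,\ \sigma+\tau\sqrt g\}\sqrt{d\log\alpha}.
\]
A second round improves the leading constant if and only if $\sqrt g>(\bar\sigma-\sigma)/\tau$.
\end{enumerate}
\end{corollary}

\begin{proof}
Divide the program by $W$ and pass to the limit using \eqref{stable}. In (a), one round allows $s_1+s_2\le1$. Two rounds allow $s_1,s_2\le1$ with $s_1+s_2\le1+g$, so both coordinates of the one-round optimum can be increased.

In (b), two blocks allow $s_1\le1$ and $s_2\le g$, with value $\sigma+\tau\sqrt g$. One round gives at most $\bar\sigma$. The block $(0,2]$ allows $s_1\le1-g$ and $s_1+s_2\le1$, so it attains $\bar\sigma$ when $g\le\tau^2/\bar\sigma^2$. For larger $g$ we have $\sigma+\tau\sqrt g>\sigma+\tau^2/\bar\sigma>\bar\sigma$.
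\end{proof}

\emph{Remark.} The original AGLGP model has an independent local field, with its own variance and lengthscale, in each of a fixed number of regions. Suppose that each region contains an axis-parallel cube of fixed side. Let $V^{(i)}$ be the value of the program for the global field and local field $i$. Then Theorem~\ref{thm} holds with $V=\max_iV^{(i)}$, failure probability $C/W$, and constants that also depend on the number of regions and the side. For (a), extend each local field to $\X$ and apply the theorem for each $i$, treating the other local fields as random numbers. For (b), place the root at the center of the cube in the best region. By Lemma~\ref{lem:plan}(c), MGLS stays in that cube.

\section{Summary}\label{sec:summary}

We have determined the optimal performance of parallel search on additive global and local Gaussian models. Fitting local models, pooling the results and moving the processors to promising regions is optimal at leading order. The same formula gives the loss from using fewer rounds or from not communicating.

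The theorem counts evaluations and rounds, but not arithmetic, and MGLS may examine exponentially many predictions. The model parameters are assumed known. The relative error decreases slowly, especially in high dimensions, so the formulas should not be read as numerical predictions for small problems. We do not show that the expected improvement criteria used in PGLO attain the optimum.

\appendix

\section{Tools Used in the Proofs}

\subsection{Gaussian inequalities}

We use three standard results \citep[Chapters 1 and 2]{adler}.
\begin{itemize}
\item The Borell--TIS inequality states that a bounded centered Gaussian field $Y$ with variances at most $v$ satisfies $\P(\sup Y\ge\E\sup Y+u)\le e^{-u^2/(2v)}$ for $u\ge0$.
\item Dudley's bound states that $\E\sup Y\le C\int_0^\infty\sqrt{\log N(u)}\,du$, where $N(u)$ is the covering number in the $L^2$ metric of $Y$. By Assumption~\ref{as:model}, the expected supremum of $Z_k$ on a ball of radius $\ell_k$ is at most $C\sqrt d$. The same holds for any centered field with smaller increment variances.
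\item Slepian's inequality states that increasing the correlations of a centered Gaussian vector, with the variances fixed, makes its maximum stochastically smaller.
\end{itemize}

\subsection{A counting bound}\label{app:count}

Call a probability \emph{negligible} if it is at most $W^{-dW}$. A union of $e^{CdW}$ events of negligible probability has probability at most $e^{-2dW}$.

Let $\kappa=\lceil W\rceil$ and $0\le\vartheta\le CdW$. Suppose that any $\kappa$ out of $N$ given events occur together with probability at most $e^{-(\kappa-1)\vartheta}$. Then, except with negligible probability, the number of these events that occur is at most
\begin{equation}\label{count}
B=W^{3d}\max\{1,Ne^{-\vartheta}\}.
\end{equation}
Indeed, $B\ge2\kappa$, so Markov's inequality for the $\kappa$th factorial moment bounds the failure probability by $N^\kappa e^{-(\kappa-1)\vartheta}(B/2)^{-\kappa}\le e^\vartheta(2W^{-3d})^\kappa$.

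\subsection{A feature expansion}

Take unit lengthscale and choose any point as the origin. In $L^2(\Lambda;\bigoplus_{i\ge0}(\R^d)^{\otimes i})$, put
\[
\varphi(x)=\big(e^{-\Lambda|x|^2/2}\Lambda^{i/2}x^{\otimes i}/\sqrt{i!}\big)_{i\ge0}.
\]
Then $\langle\varphi(x),\varphi(x')\rangle=\psi(|x-x'|)$. The part of degree $i$ has squared norm $\P(\nu=i)$, where $\nu$ given $\Lambda$ is Poisson with mean $\Lambda|x|^2$.

For $j\ge1$ we have $1/(2j)\le1-e^{-1/j}\le1/j$. Hence $\psi(|x|\sqrt{2/j})\le\E e^{-\nu/j}\le\psi(|x|/\sqrt j)$. By Markov's inequality, the parts of degree at most $j$ and above $j$ satisfy
\begin{equation}\label{degree}
\|\varphi_{\le j}(x)\|^2\le e\,\psi(|x|/\sqrt j),\qquad
\|\varphi_{>j}(x)\|^2\le2\big(1-\psi(|x|\sqrt{2/j})\big).
\end{equation}
The Cauchy--Schwarz inequality also gives
\begin{equation}\label{angle}
|\langle\varphi_{>j}(x),\varphi_{>j}(x')\rangle|\le|\cos\angle(x,x')|^{j}.
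\end{equation}

\section{Proof of Lemma~\ref{lem:reach}}

Let $\Pi$ be the projection onto the span of $\varphi(X)$, so that $v_X(x)=\|\Pi\varphi(x)\|$ for any choice of origin. Put $A=\{v_X\ge\eta\}$, $M=\lceil17n\eta^{-2}\rceil$ and $r_\eta=(12C_0\eta^{-2})^{1/h}$. Then $\log M\le C\log n$, and $\psi(r)\le\eta^2/12$ for $r\ge r_\eta$.

There cannot be $M$ vectors $a_i$ with
\begin{equation}\label{rank}
\|a_i\|\le1,\qquad\|\Pi a_i\|\ge\eta/2,\qquad|\langle a_i,a_{i'}\rangle|\le1/M\quad(i\ne i').
\end{equation}
Their Gram matrix would have norm at most $2$, which would give $M\eta^2/4\le\sum_i\|\Pi a_i\|^2\le2(n+1)\le4n$.

\subsection{A first cover}

Let $a(x)=\varphi(x)\mathbf 1\{\Lambda>r_\eta^{-2}\}$. Then
\[
\|\varphi(x)-a(x)\|^2=\P(\Lambda\le r_\eta^{-2})\le e^{1/2}\psi(r_\eta)\le\eta^2/4,
\qquad0\le\langle a(x),a(x')\rangle\le e^{-|x-x'|^2/(2r_\eta^2)}.
\]
By \eqref{rank}, $A$ does not contain $M$ points at mutual distances at least $R=r_\eta\sqrt{2\log M}$. It is therefore covered by $M$ balls of radius $R$.

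Suppose that $\log n>d^{1/4}$. The definition of $w$ gives $\log(2d)\le C(1+w)$. Hence $\log n\le\alpha\max\{\log(2d),\gamma\}\le CW\alpha$, and the lemma follows.

\subsection{Shrinking the balls}

Now suppose that $\log n\le d^{1/4}$. We move the centers repeatedly, in the spirit of the core-set argument of \citet{badoiu}. Put $\varepsilon=(2d)^{-1/4}$ and $j=\lceil4\log M/\log(2d)\rceil$. Then $j\le C\alpha$ and $\varepsilon^j\le1/M$.

Consider a ball of radius $r\ge2r_\eta\sqrt j$, and take its center as the origin. Let $A'$ consist of the points of $A$ with $r/2<|x|\le r$. For these points, \eqref{degree} gives $\|\Pi\varphi_{>j}(x)\|\ge\eta/2$. By \eqref{angle} and \eqref{rank}, a maximal subset of $A'$ whose pairwise cosines are at most $\varepsilon$ in absolute value has fewer than $M$ members.

Thus there are at most $2M-2$ unit vectors $u$ such that each $x\in A'$ satisfies $\langle x,u\rangle\ge\varepsilon r/2$ for one of them. For that $u$,
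\[
|x-\varepsilon ru/2|^2\le r^2(1-\varepsilon^2/4).
\]
Adding the inner ball, we cover the part of $A$ in the original ball by $2M$ balls of radius $r\sqrt{1-\varepsilon^2/4}$.

Since $R/(2r_\eta\sqrt j)\le\sqrt{\log(2d)}$, at most $Cd^{3/4}$ repetitions reduce the radius below $2r_\eta\sqrt j\le Cr_\eta e^w$. They multiply the number of balls by at most $(2M)^{Cd^{3/4}}\le e^{Cd}$. \qed

\section{Proof of Lemma~\ref{lem:bias}}

Empty rounds can be removed, so assume $T\le n$. Let $\F_\rho$ be generated by the random numbers, the noise variables and the observations through round $\rho$. The design through round $\rho$ is $\F_{\rho-1}$-measurable. Fix one component, rescale its lengthscale to one, and drop the index $k$.

Let $\Pi_\rho$ be the projection onto the span of the features of this design. By successive Gaussian conditioning, $\mu_\rho(x)=\langle g_\rho,\varphi(x)\rangle$, where $g_0=0$ and, given $\F_{\rho-1}$, the increment $g_\rho-g_{\rho-1}$ is standard Gaussian in the range of $\Pi_\rho-\Pi_{\rho-1}$. In particular $\E e^{\|g_{T+1}\|^2/4}\le2^{(n+1)/2}$. Since $n\ge\max\{2d,W^2\}$, we have $\|g_\rho\|\le n$ for all $\rho$, except with probability $e^{-3dW}$.

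For $\rho\le\rho'$, an $\F_{\rho-1}$-measurable vector $a$ and constants $u,v>0$, the exponential martingale gives
\begin{equation}\label{mart}
\P\big(|\langle g_{\rho'}-g_{\rho-1},a\rangle|\ge uv,\ \|\Pi_{\rho'}a\|\le v\ \big|\ \F_{\rho-1}\big)\le2e^{-u^2/2}.
\end{equation}

For $l\ge1$, fix a maximal separated subset of $\R^d$ with spacing $(4^{-l}/(2C_0))^{1/h}$. Let $x^{(l)}$ be its nearest point to $x$, so that $\|\varphi(x)-\varphi(x^{(l)})\|\le2^{-l}$. Take $i\ge1$ with $2^{-i}\ge1/n$, and $l\ge i$. By Lemma~\ref{lem:reach}, the pairs $(x^{(l)},x^{(l+1)})$ with $v_\rho(x)\ge2^{-i}$ form an $\F_{\rho-1}$-measurable set of cardinality at most $e^{Cd(W+l)}$.

Apply \eqref{mart} with $v=3\cdot2^{-l}$ and $u=C\sqrt{d(W+l)}$ to the differences $\varphi(x^{(l+1)})-\varphi(x^{(l)})$. For $l=i$, apply it also to $\varphi(x^{(i)})$. Take a union bound over these vectors and over $i,l,\rho,\rho'$, and sum over $l$. Except with probability $e^{-3dW}$, we obtain
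\begin{equation}\label{band}
v_\rho(x)\ge2^{-i},\quad v_{\rho'}(x)<2^{1-i}
\quad\Longrightarrow\quad
|\mu_{\rho'}(x)-\mu_{\rho-1}(x)|\le C2^{-i}\sqrt{d(W+i)}.
\end{equation}

For fixed $x$, the sequence $v_\rho(x)$ is nondecreasing. While it is below $2/n$, we have $|\mu_\rho(x)|\le\|g_\rho\|v_\rho(x)\le2$. Split the later rounds according to the interval $[2^{-i},2^{1-i})$ that contains $v_\rho(x)$. As long as $v_\rho(x)<1/W$, \eqref{band} gives
\[
|\mu_\rho(x)|\le2+C\sum_{i:\,2^{-i}<1/W}2^{-i}\sqrt{d(W+i)}\le C\sqrt d.
\]
A union bound over the components finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:plan}}

\subsection{The reduced program}

The reduction changes each right-hand side by at most $C\log W$. By \eqref{stable}, it costs at most $C\sqrt{\log W}$. Take a feasible point of the reduced program before merging. Move each $b_j$ to the last index of its level and delete empty blocks. The right-hand sides of \eqref{P2} are unchanged, and the left-hand sides do not increase. By \eqref{P1}, $z$ vanishes on level $0$. Summing $s$ and $z$ within levels now gives a feasible point after merging. Its objective is no smaller, by the Cauchy--Schwarz inequality.

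\subsection{Parts (a) and (b)}

We omit the tildes. By \eqref{P1}, $\pi(0)=0$, and clearly $\pi(b_J)=0$. Fix a block $(a,b]$. By \eqref{P2}, $\pi(a)\le\gamma$. The definition of $\pi$ gives
\[
\pi(a)\le\pi(b)+s(a,b)\le\pi(a)+t_b-t_a.
\]
For $m\ge b$ we have $H_b(a,m)=H_b(a,b)+t_m-t_b$, so \eqref{P2} also gives $\pi(b)+s(a,b)\le\gamma+H_b(a,b)$. Hence $P_a=\pi(a)$ and $P_b=\pi(b)+s(a,b)$. By induction, $p(0,b_j)-s(0,b_j)=\pi(b_j)$.

Each term in \eqref{plan} is at least $s(a,m)$, so $p(0,m)\ge s(0,m)$. Each term has increments in $[0,t_m-t_{m-1}]$, so $0\le p_m\le t_m-t_{m-1}$ and $p^\run\ge0$. Moreover,
\[
p(0,m)+p^\run(0,m)=\min\{t_m,\ p(0,m)+\lambda\}\ge z(0,m).
\]
This proves (a). It also shows that $p_k+p_k^\run\le t_k-t_{k-1}$.

If $p^\glo$ vanishes on the block, (b) follows from $\pi(a)\le\gamma$. Otherwise, let $m$ be the last index in the block with $p_m^\glo>0$. Then $H_b(m-1,m)<t_m-t_{m-1}$, so $H_b(a,m-1)=0$. Therefore $\pi(a)+p^\glo(a,b)=P_m-H_b(a,m)\le\gamma$.

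\subsection{Part (c)}

We have $p(0,K')+p^\run(0,K')\le s(0,K')+\tilde\lambda\le CW$, which bounds the number of nodes. By construction, the sums in $\mathcal C_k^\loc+\mathcal C_k^\glo+\mathcal C_k^\run$ are at least $2L\ell_k^+$ apart. By \eqref{room}, their sizes are at most
\[
CLW^4\ell_k^+e^{p_k+p_k^\run}\le\ell_{k-1}^-/L.
\]
Similarly, the points of $\mathcal U_k$ have size at most $\ell_k^-/L$. Summing gives the bounds on $|x-x_{[k]}|$ and on the distance to the root. Two nodes whose paths first differ at level $i$ are at least $2L\ell_i^+-2K\ell_i^-/L\ge L\ell_i^+$ apart.

Finally, if $p_k^\loc=0$ then $\mathcal C_k^\loc=\{0\}$. Otherwise $\tilde w>0$ and $p_k^\loc\le\tilde t_k-\tilde t_b+\tilde w$. By \eqref{room}, the points of $\mathcal C_k^\loc$ then have size at most $12L\ell_b^-e^{w-\Delta}\le e^w\ell_b^-/L$. \qed

\section{Proof of Lemma~\ref{lem:fit}}\label{app:fit}

Let $F_k=\sum_{i\le k}\sigma_iZ_i$, including level $0$. By Assumption~\ref{as:model} and the size and spacing of the stencil,
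\begin{equation}\label{stencil}
\E(\bar y_k(x)-F_k(x))^2\le C\{1-\psi(1/L)+\psi(L)+W^{-8}\}\le CW^{-8}.
\end{equation}

Represent these random variables as vectors in the direct sum of the feature spaces of the components, with the site as origin, and a space for the noise. For a candidate $x$, round $|x|$ down to a multiple of $\ell_b^-/L$, keeping the direction. Then discard the degrees above $j=\lceil\alpha/2\rceil$. By Lemma~\ref{lem:plan}(c) and \eqref{degree}, these two steps move $F_k(x)$ by at most $CL^{-h/2}$.

For each rounded radius, the resulting vector is a polynomial of degree at most $j$ in the rounded point. So all the $\bar y_k(x)$ are within $\varepsilon=CW^{-4}$ of a subspace of dimension at most
\[
M=\lceil Ke^w+1\rceil\binom{d+j}{j}\le Ce^w\min\{4^d,(2d)^{\alpha/2+1}\}.
\]

MGLS selects $2M$ candidates, or all of them if there are fewer. We bound the largest remaining kriging standard deviation $r$ by a determinant argument, as in \citet{devore}. If all candidates are selected, then $r=0$. Otherwise each selected vector is at distance at least $r$ from the span of its predecessors, so their Gram determinant is at least $r^{4M}$. The $M$ largest eigenvalues of the Gram matrix have sum at most $CM$, and the others have sum at most $2M\varepsilon^2$. The inequality of arithmetic and geometric means gives $r^{4M}\le(C\varepsilon^2)^M$. Hence $r^2\le CW^{-4}$.

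With \eqref{stencil}, this gives $\E(\widehat F_k(x)-F_k(x))^2\le CW^{-4}$. The predictor is linear, so smaller actual noise variances only reduce this error. Lemma~\ref{lem:plan}(c) gives
\begin{equation}\label{cont}
\E(Z_k(x)-Z_k(x_{[k]}))^2\le CW^{-9},
\end{equation}
and the stated bound follows. The number of evaluations is at most $2M(K+1)\lceil W^8\rceil$. \qed

\section{Proof of Theorem~\ref{thm}(a)}

Here $k$ indexes the original components. Fix one run, with returned point $\hat x$, and give it the extra information described before Lemma~\ref{lem:bias}. Section~\ref{f2} bounds the number of promising locations within reach of a local fit. Section~\ref{f3} bounds the probability of finding more than these locations typically offer. Section~\ref{f4} turns the two bounds into a feasible point of the program.

\subsection{Notation}

Write $R_{k,\rho}=Z_k-\mu_{k,\rho}$. Condition on $\F_\rho$ and on the entire fields $Z_1,\dots,Z_a$. These fields can be treated as part of the run's random numbers. So the residuals $R_{k,\rho}$ with $k>a$ are conditionally independent centered Gaussian fields, and the variance of each of their linear combinations is at most its prior value.

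Let $D=C_2\sqrt{d\log W}$, with $C_2$ sufficiently large. A \emph{profile} is an integer vector $z\in[0,2W]^K$. For a profile $z$, put
\[
S_a=\{x\in\X:Z_k(x)\ge\sqrt{2dz_k}+D\text{ for all }k\le a\text{ with }z_k>0\}.
\]
The set $S_a$ depends only on $Z_1,\dots,Z_a$.

Let $r=W^Ce^w$ bound the radius in Lemma~\ref{lem:reach} for $\eta=1/W$. Partition $\X$ into the Voronoi regions of a fixed maximal $\ell_k$-separated subset, and call them \emph{$k$-atoms}. The only $0$-atom is $\X$. Define \emph{$k$-cells} in the same way with spacing $r\ell_k$. Let $N_k(S)$ be the number of $k$-atoms that meet $S$.

The intersection of a $k$-atom and a $b$-cell has diameter at most $2\min\{\ell_k,r\ell_b\}$. Comparing volumes gives, for a nonempty subset $S$ of a $b$-cell and $k\le m$,
\begin{equation}\label{refine}
d^{-1}\log N_m(S)\le d^{-1}\log N_k(S)+H_b(k,m)+C\log W.
\end{equation}

A $b$-cell is \emph{opened} in the first round $\rho$ in which it meets $A_{b,\rho}$. This event belongs to $\F_{\rho-1}$. A ball of radius $r\ell_b$ meets at most $5^d$ such cells. By Lemma~\ref{lem:reach}, at most $nW^{Cd}$ of them are ever opened.

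\subsection{The number of promising atoms in a cell}\label{f2}

We claim that, except with probability $Ce^{-2dW}$, the conclusion of Lemma~\ref{lem:bias} holds and
\begin{equation}\label{thin}
N_k(S_k\cap Q)\le W^{Cd}\max\{1,\ N_k(S_{k-1}\cap Q)e^{-dz_k}\}
\end{equation}
for all profiles, all $k\le b$ and all $b$-cells $Q$ that meet $A_{k,T+1}$.

This is immediate if $z_k=0$. It is also immediate if $\ell_k>r\ell_b$, since then $N_k(Q)\le C^d$. In the remaining case, Lemma~\ref{lem:reach} shows that at most $e^{CdW}$ of the $b$-cells meet $A_{k,T+1}$.

Suppose that $Q$ first meets $A_{k,\rho}$ in round $\rho$. Condition on $\F_{\rho-1}$ and $Z_1,\dots,Z_{k-1}$. Call a $k$-atom that meets $S_{k-1}\cap Q$ \emph{high} if the supremum of $R_{k,\rho-1}$ on it is at least $\sqrt{2dz_k}+D/2$. On the event of Lemma~\ref{lem:bias}, we have $|\mu_{k,\rho-1}|\le D/2$ on $Q$. So every atom that meets $S_k\cap Q$ is high.

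Color the atoms with at most $(2L+5)^d$ colors so that atoms of one color are at least $L\ell_k$ apart. Take $\kappa$ atoms of one color, and consider the field $\sum_{i=1}^\kappa R_{k,\rho-1}(x_i)$ on their product. Its variance is at most $\kappa+\kappa^2\psi(L)\le\kappa+1$, and its expected supremum is at most $C\kappa\sqrt d\le\kappa D/2$. By Borell--TIS, all $\kappa$ atoms are high with probability at most
\[
\exp\{-\kappa^2dz_k/(\kappa+1)\}\le e^{-(\kappa-1)dz_k}.
\]
Apply \eqref{count} to each color. Summing the conditional failure probabilities over colors, profiles and the cells that are met proves the claim.

Iterating \eqref{refine} and \eqref{thin} gives the following bound. If $Q$ is the $b$-cell of $\hat x$, $a\le b$ and $\hat x\in S_a$, then for $m\ge a$,
\begin{equation}\label{entropy}
d^{-1}\log N_m(S_a\cap Q)\le\max_{0\le c\le a}\{H_b(c,a)-z(c,a)\}+H_b(a,m)+C\log W.
\end{equation}
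Here \eqref{thin} applies because $\hat x\in A_{k,T+1}$ for every $k$.

\subsection{The probability of exceptional discoveries}\label{f3}

Fix a profile and indices $a<m$ with $z(a,m)>0$. Put
\[
Y_\rho=\sum_{a<k\le m}\sqrt{z_k/z(a,m)}\,R_{k,\rho},\qquad u=\sqrt{2dz(a,m)}+D/2.
\]
Given $\F_\rho$ and $Z_1,\dots,Z_a$, this field has variance at most one and expected supremum at most $D/4$ on each $m$-atom. By Borell--TIS, it reaches $u$ on a given $m$-atom with conditional probability at most
\begin{equation}\label{atom}
e^{-dz(a,m)-D^2/32}.
\end{equation}

First take $a=\rho=0$. We have $Y_0\ge u$ on $S_m$ and $N_m(\X)\le(3e^{t_m})^d$. So, except with probability $W^{-2}$, all profiles and all $m$ satisfy
\begin{equation}\label{static}
S_m\ne\emptyset\quad\Longrightarrow\quad z(0,m)\le t_m+\log3.
\end{equation}
This event is common to all runs.

For an integer $l$ with $|l|\le2KW$, define a \emph{discovery} of type $(a,m,b,l)$ as a $b$-cell $Q$, opened in some round $\rho\le T$, such that $Y_{\rho-1}$ reaches $u$ on $S_a\cap Q$ and
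\[
d^{-1}\log N_m(S_a\cap Q)\le z(a,m)-\gamma-l.
\]
We call $l$ its \emph{weight}. By \eqref{atom}, given $\F_{\rho-1}$ and $Z_1,\dots,Z_a$, a cell opened in round $\rho$ is such a discovery with probability at most $n^{-1}e^{-dl-D^2/32}$. We also regard the event $Y_T(\hat x)\ge u$ as a \emph{final discovery}, made in round $T+1$, with indices $(a,m)$ and weight $l=z(a,m)$. Its conditional probability is at most $e^{-dl}$.

Fix a list of types with $m_i\le a_{i+1}$ for all $i$. Let $X_i$ count the sequences of discoveries of the first $i$ types that occur in strictly increasing rounds, with $X_0=1$. Discoveries of the first $i-1$ types made before round $\rho$ are determined by $\F_{\rho-1}$ and $Z_1,\dots,Z_{a_i}$. Condition on these variables, and sum over $\rho$ and the cells opened in round $\rho$. At most $nW^{Cd}$ cells are opened in total, so for large $C_2$,
\[
\E X_i\le e^{-dl_i}\,\E X_{i-1}.
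\]
The same bound holds for a final discovery. The whole list therefore occurs with probability at most $e^{-d\sum_il_i}$.

There are at most $W^C$ profiles and lists. Hence, except with probability $q^{-1}W^{-2}$, every such list that occurs satisfies
\begin{equation}\label{luck}
\textstyle\sum_il_i\le\lambda+C\log W.
\end{equation}

\subsection{A feasible point of the program}\label{f4}

Since $q\le e^{dW}$, all the preceding events hold for all runs with probability at least $1-1/W$. The rest of the argument is deterministic. Let $z$ be the largest profile with $\hat x\in S_K$.

Let $\rho_k\le T+1$ be the round in which the $k$-cell of $\hat x$ is opened. With the convention $\max\emptyset=0$, define backwards
\[
a_I=\max\{k:\rho_k\le T\},\qquad a_{i-1}=\max\{k:\rho_k<\rho_{a_i}\},
\]
numbered so that the sequence ends at $a_0=0$. Both $a_i$ and $\rho_{a_i}$ are strictly increasing in $i$, so $I\le T$. For $1\le i\le I$, let $c_i\le a_{i-1}$ attain the maximum in \eqref{entropy} with $a=a_{i-1}$ and $b=a_i$. By maximality,
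\begin{equation}\label{prefix}
z(c_i,m)\le H_{a_i}(c_i,m)\qquad(c_i\le m\le a_{i-1}).
\end{equation}

Put $c_{I+1}=a_I$, and consider the constraints
\begin{equation}\label{aux}
s(c_i,m)\le\gamma+H_{a_i}(c_i,m)\quad(i\le I,\ m>c_i),\qquad s(c_{I+1},m)\le0\quad(m>c_{I+1}).
\end{equation}
Choose $s_1,s_2,\dots$ in turn, taking each $s_m\in[0,z_m]$ as large as the constraints ending at $m$ allow. This is possible because the right-hand sides are nondecreasing in $m$.

\emph{The vector $s$ satisfies \eqref{P2} for at most $T$ blocks.} Start with $b=a_I$. Given $b>0$, take the least $i$ with $a_i\ge b$, form the block $(c_i,b]$, and continue from $c_i$. The index $i$ decreases at each step. Since $H_{a_i}\le H_b$, \eqref{aux} implies \eqref{P2}. It also gives $s_k=0$ for $k>a_I$.

\emph{The difference $z-s$ nearly satisfies \eqref{P3}.} If $s_m<z_m$, some constraint on an interval $(c_i,m]$ is tight. Select such an interval for the largest such $m$, and repeat among the indices up to $c_i$. This gives disjoint intervals that contain the support of $z-s$. Call the sum of $z-s$ over a selected interval its \emph{excess}. It is positive, and it equals the amount by which $z$ violates the corresponding constraint.

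By \eqref{prefix}, each selected interval has $m>a_{i-1}$ and $z(a_{i-1},m)>0$. If $(c_i,m]$ precedes $(c_{i'},m']$, then $a_{i-1}<m\le c_{i'}\le a_{i'-1}$, and so $i<i'$.

Consider a selected interval with $i\le I$. Put $a=a_{i-1}$, $b=a_i$ and $\rho=\rho_b$. Every $k>a$ has $\rho_k\ge\rho$, so $\hat x\notin A_{k,\rho-1}$. By Lemma~\ref{lem:bias}, $R_{k,\rho-1}(\hat x)\ge\sqrt{2dz_k}+D/2$ whenever $k>a$ and $z_k>0$. Thus $Y_{\rho-1}(\hat x)\ge u$. The $b$-cell $Q$ of $\hat x$ is therefore a discovery of type $(a,m,b,l)$, where by \eqref{entropy}
\[
l=\big\lfloor z(a,m)-\gamma-d^{-1}\log N_m(S_a\cap Q)\big\rfloor
\ge z(c_i,m)-\gamma-H_b(c_i,m)-C\log W.
\]
The right-hand side is the excess minus $C\log W$. In the same way, an interval with $i=I+1$ gives a final discovery whose weight equals its excess.

These discoveries occur in strictly increasing rounds, and their index intervals are ordered as required in Section~\ref{f3}. Hence \eqref{luck} gives $z(0,K)-s(0,K)\le\lambda+C\log W$.

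\emph{Conclusion.} By \eqref{static}, $z$ also satisfies \eqref{P1} up to $\log3$. So \eqref{stable} gives $\sum_k\sigma_k\sqrt{z_k}\le V+C\sqrt{\log W}$. Moreover, $z_k\le\gamma+w+\lambda+C\log W<2W-1$. The maximality of $z$ then implies $Z_k(\hat x)<\sqrt{2d(z_k+1)}+D$. Therefore $-f(\hat x)\le\sqrt{2d}\,V+C\sqrt{d\log W}$ for every run. \qed

\section{Proof of Theorem~\ref{thm}(b)}

Here $k$ indexes levels. For $v\ge0$, the normal tail at $v$ lies between $e^{-v^2/2}/(\sqrt{2\pi}(v+1))$ and $\frac12e^{-v^2/2}$. Hence
\begin{equation}\label{theta}
du-Cd\log W\le\theta(u)^2/2\le du\qquad(0\le u\le W).
\end{equation}
By Lemma~\ref{lem:plan}(c), the values of $Z_k$ at distinct level-$k$ nodes have correlation at most $W^{-8}$.

Generate in advance the noise for every possible run, round and site. The errors in Lemma~\ref{lem:fit} and \eqref{cont} are then at most $e^{CdW}$ centered Gaussian variables. Each exceeds $\delta$ in absolute value with negligible probability, so we may assume that none does. A candidate $x$ then survives if $Z_k(x_{[k]})\ge\theta(s_k)-2\delta$ throughout its block. Conversely, a survivor at level $b$ satisfies
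\begin{equation}\label{plaus}
Z_k(x_{[k]})\ge\theta(s_k)-4\delta\qquad(1\le k\le b).
\end{equation}

\subsection{The tree contains a good path}\label{g1}

Take $G_k=\lceil2dW^2e^{dz_k}\rceil$ nodes at level $k$, chosen independently of $Z_k$. By Slepian's inequality, the maximum of $Z_k$ on them stochastically dominates
\[
W^{-4}\xi_0+\sqrt{1-W^{-8}}\max_{1\le i\le G_k}\xi_i,
\]
where the $\xi_i$ are independent standard normal variables. We have $\P(\max_i\xi_i<\theta(z_k))\le e^{-dW^2}$ and $\P(W^{-4}\xi_0<-\delta)\le e^{-dW^2}$. So, except with negligible probability, one of these nodes has $Z_k\ge\theta(z_k)-2\delta$.

Start with the root. At level $k$, divide the children of the previously chosen nodes into groups of size $G_k$, discard the remainder, and choose the best node of each group. The groups are independent of $Z_k$. Since $G_k\le\frac12N_0e^{dz_k}$, Lemma~\ref{lem:plan}(a) and induction show that the number chosen at level $k$ is at least
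\[
\exp\{d(p(0,k)+p^\run(0,k)-z(0,k))\}\ge1.
\]
Except with probability $e^{-2dW}$, there is thus a leaf $x^*$ with
\begin{equation}\label{star}
Z_k(x^*_{[k]})\ge\theta(z_k)-2\delta\qquad(1\le k\le K').
\end{equation}

If $\tilde\gamma=\tilde\lambda=0$, then $z=s$, and Lemma~\ref{lem:plan} gives $p(0,b_j)=s(0,b_j)$ for every $j$. The same construction can then start from any node at a level $b_j$. By a union bound, we may assume that every such node has a path to a leaf that satisfies \eqref{star} for $k>b_j$.

\subsection{The budget is sufficient}

Fix a label. Let $M_k$ count the level-$k$ nodes in its subtree that satisfy \eqref{plaus} through level $k$. Put $u=(\theta(s_k)-4\delta)_+$. By \eqref{theta},
\[
u^2/2\ge\theta(s_k)^2/2-4\delta\theta(s_k)\ge ds_k-Cd\log W.
\]
The sum of $Z_k$ over $\kappa$ nodes has variance at most $\kappa+1$. So all of them have $Z_k\ge\theta(s_k)-4\delta$ with probability at most $e^{-(\kappa-1)u^2/2}$. Condition on the earlier levels and apply \eqref{count}. Except with negligible probability,
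\[
M_k\le W^{Cd}\max\{1,M_{k-1}e^{d(p_k-s_k)}\}.
\]
By Lemma~\ref{lem:plan}(a) and a union bound, we may assume for all labels and levels that
\begin{equation}\label{pop}
M_k\le W^{Cd}e^{d(p(0,k)-s(0,k))}.
\end{equation}
The constants here do not depend on $C_1$.

If $\tilde\gamma>0$, then \eqref{pop}, Lemma~\ref{lem:plan}(b) and Lemma~\ref{lem:fit} bound the cost of a round by $W^{Cd}e^{d\tilde\gamma}$. This is at most $n/K$ when $C_1$ is large.

If $\tilde\gamma=0$, then $p^\glo=0$ and one node is retained, so a round has at most $N_0^K$ sites. Assumption~\ref{as:size}, with $C_*\ge C_1+1$, gives $W\le\alpha\le d$. By Lemma~\ref{lem:fit}, the cost is at most $(2d)^{\alpha/2+C}\le n/K$, because $n\ge(2d)^\alpha$ and $\alpha$ is large.

\subsection{The returned point}

Suppose first that $\tilde\lambda>0$. Condition on the fields and the noise, and consider a run whose subtree contains $x^*$. Since $z\ge s$, an ancestor of $x^*$ survives whenever it is a candidate. A random choice among survivors is made only at levels with $p(0,k)=s(0,k)$. By \eqref{pop}, it has at most $W^{Cd}$ options. Each later choice has $N_0\le W^{Cd}$ options. So the run returns $x^*$ with probability at least $W^{-Cd}$.

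There are at most $2^Ke^{d\tilde\lambda}$ labels, so each label is given to at least $\lfloor2^{-K}W^{C_1d}\rfloor$ runs. For large $C_1$, some run returns $x^*$, except with probability $e^{-W}$.

Suppose next that $\tilde\lambda=0$, so that $z=s$. By Section~\ref{g1}, a run has a survivor in every round. Its returned point satisfies \eqref{plaus} through level $b_J$.

It remains to treat the levels $k>b_J$. The average of $Z_k$ over any $\lceil W^2\rceil$ children of a node has variance at most $2W^{-2}$. The tree has at most $W^{CdW^2}$ such sets of children. By a union bound, except with negligible probability, every one of these averages exceeds $-C\sqrt{d\log W}$. Thus fewer than $\lceil W^2\rceil$ of the $N_0$ children of any node lie below this value. The random descent avoids them, except with probability $CW^{-2}$.

In both cases, \eqref{theta} and the bound on the errors in \eqref{cont} show that some returned point $\hat x$ satisfies
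\[
Z_k(\hat x)\ge\sqrt{2dz_k}-C\sqrt{d\log W}\qquad(1\le k\le K').
\]
If level $0$ is not empty, then $Z_0$ at the root is at least $-2\sqrt{\log W}$, except with probability $W^{-2}$, and $Z_0(\hat x)$ is within $\delta$ of that value. The failure probabilities sum to at most $1/W$. By Lemma~\ref{lem:plan},
\[
\widehat f\le-\sqrt{2d}\,\widetilde V+C\sqrt{d\log W}\le-\sqrt{2d}\,V+C\sqrt{d\log W}.
\]
\qed

\end{document}
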